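\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Net}{{\cal N}}

\begin{document}

\title{Computing Exact or Approximate Sequential Team Equilibria of Finite POMDPs with Unbounded Sharing Delay is EXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Person-by-person dynamic programming (DP) for decentralized partially observable Markov decision problems (POMDPs) gives each agent a value function conditioned on its own information, and asks only for an equilibrium. Its purpose is to recover the advantages of centralized DP, which are lost in the NEXP-complete problem of team optimality.

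We determine the complexity of this approach for finite models given by tables, with horizon $n$, stage costs in $[0,1]$, and a sharing delay that is part of the input. An exact equilibrium can be computed in exponential time. Conversely, finding the first action or the payoff of an equilibrium, no matter which one, is EXP-hard for two agents with binary observations and actions. This remains true for randomized strategies whose conditional costs-to-go are almost surely within $\epsilon_0n$ of the DP values, where $\epsilon_0>0$ is an absolute constant.

With time-varying kernels and tolerance $n^{1-\alpha}$, for any fixed $\alpha\in(0,1)$, hardness holds even for a fixed number of states. The centralized problem on the same spaces is solvable in polynomial time, so the two are separated unconditionally. In both hardness results the delay grows with the horizon, but is at most $n^\alpha$. As a consequence, such equilibria always admit information states with polynomial-size update and control circuits if and only if $\mathrm{EXP}\subseteq\mathrm{P/poly}$.
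\end{abstract}

\section{Introduction}

In 1971, Witsenhausen \cite{wit} asked whether estimation and control can be separated when several agents share their data with a delay of $T$ steps. For one agent, separation is also a method of computation. The posterior of the state is updated recursively, and a dynamic programming (DP) equation over actions turns it into a control. For several agents, the separation proposed in \cite{wit} fails when $T\ge2$ \cite{vw}. The common information DP that replaces it \cite{nmt} minimizes over a set of functions whose cardinality is doubly exponential in $T$.

Charalambous, Guvercin and Djouadi \cite{cgd} propose to change the objective. They replace team optimality by {\it decentralized sequential team equilibrium}, the dynamic form of person-by-person (PbP) optimality \cite{radner}. Each agent then has its own information state and its own DP equation over actions. One motivation in \cite{cgd} is that these properties underlie efficient algorithms for centralized POMDPs.

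The equations of the agents are coupled, however, since each contains the strategies of the others. This paper determines what it costs to solve them together.

\subsection{The Complexity of the PbP Approach}

\subsubsection{Main Problem (Section~\ref{sec:model})}
We consider finite decentralized POMDPs with horizon $n$ and stage costs in $[0,1]$. A strategy tuple is an {\it $\epsilon$-sequential team equilibrium} ($\epsilon$-STE) if, almost surely and at all times, the conditional cost-to-go of each agent is within $\epsilon$ of its DP value. The case $\epsilon=0$ is the equilibrium of \cite{cgd}, while every tuple is an $n$-STE. The task is to find one $\epsilon$-STE. It may be randomized, and nothing is required of its payoff.

\subsubsection{Contributions}
We prove the following for models listed as tables, with the delay part of the input.

{\bf Exact complexity.} An exact equilibrium can be computed in exponential time. Finding the first action or the payoff of an $\epsilon_0n$-STE is EXP-hard, for an absolute constant $\epsilon_0>0$ and two agents with binary observations and actions (Theorem~\ref{thm:main}).

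{\bf Fixed spaces.} With time-varying kernels, the number of states can be fixed as well, at tolerance $n^{1-\alpha}$ for any fixed $\alpha\in(0,1)$. For one agent this problem is solvable in polynomial time (Theorem~\ref{thm:easy}). Since $\mathrm P\ne\mathrm{EXP}$, the computational content of classical separation does not extend to PbP optimality with growing delay. No unproved hypothesis is involved.

{\bf Information states.} In either of these classes, equilibria always have recursive implementations by circuits of polynomial size if and only if $\mathrm{EXP}\subseteq\mathrm{P/poly}$ (Corollary~\ref{cor:is}). This covers every choice of information state, and allows unlimited off-line computation.

The hard instances have $T\le n^\alpha$, but $T$ is not bounded. Some growth of $T$ is necessary unless $\mathrm{PSPACE}=\mathrm{EXP}$ (Remark~\ref{rem:scope}). Conditioning on each agent's information, as in \cite{cgd}, also matters. If the same tolerances are imposed only on the unconditional payoff, polynomial space suffices.

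\subsubsection{Method}
We construct a team in which {\it every} approximate equilibrium carries out an exponentially long computation. Agent~1 is shown a random level $j$, agent~2 is shown $j$ or $j+1$, and level $j$ should hold the first $j$ steps of the computation.

A penalty for disagreement does not achieve this, because a wrong convention used at all levels above $j$ is as stable as the right one. Making each level much less likely than the previous one would need probabilities with exponentially many digits. We therefore keep the levels equally likely, make each level verifiable on its own, and let agent~1 stop at a small cost. At a wrong level agent~1 stops. The main incentive left to agent~2 at that level then comes from the level below, which corrects it. Section~\ref{sec:net} makes this argument robust to randomization, and Section~\ref{sec:small} removes all but a bounded number of states.

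\subsection{Literature Review}

Earlier work falls into three directions.

\subsubsection{DP for PbP Optimality}
The DP equations used here are those of \cite{cgd}. Randomized strategies and existence in finite models are treated in \cite{cgd2}. Nair et al.\ \cite{nair} had used alternating best responses, each computed by DP, for models without sharing. These works do not give lower bounds for finding an equilibrium.

\subsubsection{Complexity of Optimal Strategies}
Static teams are NP-hard \cite{ta}, and centralized finite-horizon POMDPs are PSPACE-complete \cite{pt}. Team optimality without sharing is NEXP-complete for two agents \cite{bgiz}; see \cite{rgr} for approximation, and \cite{lz} for algorithms under sharing and observability assumptions. Lower bounds for the team optimum do not apply to equilibria, since a hard instance may have a trivial and poor equilibrium. The PSPACE bound does apply, through the case of one agent. We know of no stronger published bound for our problem.

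\subsubsection{Local Optima and Proof Systems}
Sch\"affer and Yannakakis \cite{sy} proved that exact local optima of several unweighted problems are P-complete to find. This is the closest analogue of our case $\epsilon=0$, one exponential lower. Zero-sum games with a polynomial-time referee characterize EXP \cite{fk}. Rational proofs with several provers \cite{cms1,cms2} select an optimal profile or a dominant equilibrium, whereas we must control all equilibria.

Our tools come from this literature. We use the sum-check protocol \cite{lfkn}, the two-prover scheme of \cite{bfl}, the low-degree test of \cite{fs}, and fingerprints for verifiers with little memory \cite{lipton,condon}. The idea of updating a proof along with a computation is from \cite{valiant,npr}. It gives hardness of Nash equilibria and of local search under cryptographic assumptions or in oracle models \cite{chk,bg}. The overlapping levels resemble the electronic mail game \cite{rub}. Section~\ref{sec:small} uses the quadratic scoring rule \cite{brier}, which was applied to proof systems in \cite{am}.

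The paper is organized as follows. Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the results. Sections~\ref{sec:net} and \ref{sec:small} prove the lower bounds. Three auxiliary proofs are in the Appendix.

\section{The Decentralized Stochastic Network}
\label{sec:model}

\subsection{Notation}
We write $x_{a,b}=(x_a,\ldots,x_b)$, which is empty if $a>b$, and omit indices below $1$. The superscript $(K)$ collects all agents, and $-k$ all agents but $k$. We put $c\ominus d=\max\{c-d,0\}$. EXP is the class of languages decidable in time $2^{\mathrm{poly}}$, PSPACE those decidable in polynomial space, and P/poly those with Boolean circuits of polynomial size. Hardness refers to polynomial-time many-one reductions. See \cite{ab} for standard facts on these classes.

\subsection{The Model}
We use the model of \cite{cgd} with finite spaces. A {\it network} has $K$ agents, a horizon $n$, a delay $T\in\{1,\ldots,n\}$, and the following elements.

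(a) States $X_t\in{\mathbb X}$, with initial law $S_1$ and transition kernels $S_{t+1}(x_{t+1}|x_t,u_t^{(K)})$.

(b) Observations $Y_t^k\in{\mathbb Y}^k$, drawn independently from kernels $Q_t^k(y_t^k|x_t,u_{t-1}^{(K)})$, and actions $U_t^k\in{\mathbb U}^k$.

(c) Stage costs $\ell(t,x_t,u_t^{(K)})\in[0,1]$. Their sum over the stages $t,\ldots,n$ is denoted by $\ell_{t,n}$.

(d) Information patterns $I_t^k=\{\Delta_t^{(K)},\Lambda_t^k\}$, where
\begin{align*}
\Delta_t^{(K)}&=\{Y_{1,t-T}^{(K)},U_{1,t-T}^{(K)}\},\\
\Lambda_t^k&=\{Y^k_{t-T+1,t},U^k_{t-T+1,t-1}\}.
\end{align*}
For $T=n$ nothing is shared.

The kernels and costs are listed stage by stage as tables of rational numbers. The {\it size} $s$ of the network is the bit length of this list, so $n\le s$.

A strategy $\gamma^k$ assigns a law on ${\mathbb U}^k$ to every realization of every $I_t^k$. The payoff of $\gamma=(\gamma^1,\ldots,\gamma^K)$, to be minimized, is $J(\gamma)=\E^\gamma\{\ell_{1,n}\}$. We generate the random choices of each agent from an independent private {\it seed}.

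Fix $\gamma^{-k}$. A realization $i_t^k$ is {\it feasible} if it has positive probability for some $\gamma^k$. The conditional law of the past given a feasible $i_t^k$ does not depend on $\gamma^k$, because the factors contributed by $\gamma^k$ cancel in Bayes' rule. Define
\begin{align*}
J_{t,n}^{\gamma}(i_t^k)&=\E^{\gamma}\{\ell_{t,n}\,|\,i_t^k\},\\
{\cal V}_t^{\gamma^{-k}}(i_t^k)&=\min_{\gamma^k}J_{t,n}^{\gamma^k,\gamma^{-k}}(i_t^k).
\end{align*}
With ${\cal V}_{n+1}=0$, these values satisfy the DP equations \cite{cgd,cgd2}
\begin{align}
{\cal V}_t^{\gamma^{-k}}(i_t^k)=\min_{u_t^k}\E^{\gamma^{-k}}\Big\{&\ell(t,X_t,U_t^{(K)})\nonumber\\
&+{\cal V}_{t+1}^{\gamma^{-k}}(I_{t+1}^k)\Big|i_t^k,u_t^k\Big\}.\label{dp}
\end{align}

\begin{definition}(Approximate Equilibria)\\
(1) A tuple $\gamma$ is an $\epsilon$-STE if, for all $(t,k)$,
\begin{align}
J_{t,n}^\gamma(I_t^k)\le{\cal V}_t^{\gamma^{-k}}(I_t^k)+\epsilon,\qquad\Pb^\gamma\mbox{-a.s.}\label{ste}
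\end{align}
(2) It is ex ante $\epsilon$-PbP optimal if $J(\gamma)\le J(\tilde\gamma^k,\gamma^{-k})+\epsilon$ for all $k$ and $\tilde\gamma^k$. For $\epsilon=0$ it is called PbP optimal.
\end{definition}

Condition (\ref{ste}) says nothing about realizations of probability zero. Our lower bounds therefore apply to all its refinements.

\begin{lemma}(Conditional Deviations)\label{lem:dev}\\
(1) Let $\gamma$ be an $\epsilon$-STE and let $A\in\sigma(I_t^k)$ have positive probability. No change of agent $k$'s behavior from time $t$ on lowers $\E\{\ell_{1,n}|A\}$ by more than $\epsilon$.\\
(2) A tuple is a $0$-STE if and only if it is PbP optimal.
\end{lemma}
\begin{proof}
(1) The costs before $t$ are unchanged. Given $I_t^k$, the new behavior is a mixture of deterministic continuations, even if it reuses the seed. Its cost-to-go is thus at least ${\cal V}_t^{\gamma^{-k}}(I_t^k)$. Now average (\ref{ste}) over $A$.

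(2) One direction is (1) with $t=1$. If (\ref{ste}) fails for $\epsilon=0$ at a realization of positive probability, switching to an optimal continuation after that realization lowers $J$. This switch is admissible since $I_t^k\subseteq I_{t+1}^k$.
\end{proof}

A strategy table can be exponentially long. To keep output length out of the question, we ask for a single bit.

\begin{problem}(First Action and Payoff)\label{prob}\\
(1) Given a network in which either every $\epsilon$-STE has $\Pb\{U_1^1=1\}\ge0.99$, or every $\epsilon$-STE has $\Pb\{U_1^1=1\}\le0.01$, decide which holds.\\
(2) Given a network and a rational $\kappa$ such that either every $\epsilon$-STE has $J<\kappa-\epsilon$, or every $\epsilon$-STE has $J>\kappa+\epsilon$, decide which holds.
\end{problem}

A method that returns the law of the first action, or the payoff, of some $\epsilon$-STE solves the corresponding problem, whichever equilibrium it selects.

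\section{Complexity of the DP Equations and of Information States}
\label{sec:main}

\subsection{The Main Theorem}

\begin{theorem}(Complexity of Sequential Team Equilibrium)\label{thm:main}\\
(1) For every network of size $s$, one can compute in time $2^{O(s)}$ a deterministic $0$-STE that attains the minimum in (\ref{dp}) at all feasible realizations.

There are absolute constants $\epsilon_0>0$ and $D_0<\infty$ such that, for every fixed $\alpha\in(0,1)$, both parts of Problem~\ref{prob} are EXP-complete in each of the following cases.\\
(2) $K=2$, observations and actions are binary, $T\le n^\alpha$, and $\epsilon=\epsilon_0n$.\\
(3) $K=2$, observations and actions are binary, $T\le n^\alpha$, $|{\mathbb X}|\le D_0$, and $\epsilon=n^{1-\alpha}$. The kernels vary with time.

The same holds for all smaller tolerances, including $\epsilon=0$.
\end{theorem}
\begin{proof}
(1) There are $2^{O(s)}$ trajectories, so (\ref{dp}) gives a deterministic best response to deterministic strategies in time $2^{O(s)}$. Start from constant strategies, and substitute a best response whenever this strictly lowers $J$. Let $D\le2^s$ be the product of all denominators in the tables. A trajectory uses each kernel at most once, so the payoff of a deterministic tuple is a multiple of $1/D$ in $[0,n]$. After at most $nD$ substitutions the tuple is PbP optimal, hence a $0$-STE.

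A feasible realization whose recorded own actions agree with $\gamma^k$ has positive probability, so $\gamma^k$ attains the minimum there. At all other feasible realizations, replace the action by a minimizer. These realizations do not occur under $\gamma^k$, whatever the other agents do. The replacement therefore leaves their DP equations unchanged.

Part (1) puts Problem~\ref{prob} in EXP. Hardness in (2) and (3) is proved in Section~\ref{sec:final}. The promises in Problem~\ref{prob} persist when $\epsilon$ decreases, which gives the last statement.
\end{proof}

\subsection{Comparison with Centralized and Ex Ante Problems}

The next theorem uses standard arguments. It shows that the lower bounds depend both on decentralization and on conditioning.

\begin{theorem}(Two Easier Problems)\label{thm:easy}\\
Let $\epsilon>0$ be rational.\\
(1) For $K=1$, binary observations and a fixed number of states, the action of an $\epsilon$-STE at any realization can be computed in time polynomial in $s$ and $1/\epsilon$.\\
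(2) For every network, the action of an ex ante $\epsilon$-PbP optimal tuple at any realization can be computed in space polynomial in $s$ and $1/\epsilon$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:easy}.\end{proof}

\subsection{Information States}

A {\it recursive implementation} of a strategy tuple consists of bit strings $M_t^k$, with $M_0^k$ empty, and Boolean circuits $\Phi_t^k,\Psi_t^k$, such that
\begin{align*}
M_t^k&=\Phi_t^k(M_{t-1}^k,\,I_t^k\setminus I_{t-1}^k),\\
U_t^k&=\Psi_t^k(M_t^k,\mbox{ fresh random bits}).
\end{align*}
Its size is the total size of the circuits. Thus $\Phi^k$ is a filter and $\Psi^k$ is a control law. Both may depend in any way on the network, including its costs, and on the equilibrium.

\begin{corollary}(Efficient Information States)\label{cor:is}\\
Fix $\alpha$ and either class (2) or class (3) of Theorem~\ref{thm:main}, with its tolerance $\epsilon$.\\
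(1) There is $c_1>0$ such that every deterministic algorithm that returns the law of $U_1^1$ under some $\epsilon$-STE needs time at least $2^{s^{c_1}}$ on infinitely many networks of the class.\\
(2) The action probabilities of some $\epsilon$-STE can be computed in polynomial space throughout the class if and only if $\mathrm{PSPACE}=\mathrm{EXP}$.\\
(3) The networks of the class have $\epsilon$-STEs with recursive implementations of size polynomial in $s$ if and only if $\mathrm{EXP}\subseteq\mathrm{P/poly}$.
\end{corollary}
\begin{proof} See Section~\ref{sec:final}.\end{proof}

\begin{remark}(On Theorem~\ref{thm:main})\label{rem:scope}\\
(1) The algorithms of \cite{cgd,nair} update one agent at a time by DP. Starting from constant strategies, polynomially many such updates can be evaluated in polynomial space, as in Appendix~\ref{app:easy}. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, they do not always reach even an $\epsilon_0n$-STE.\\
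(2) For $K=2$ and binary observations and actions, a decision in the common information DP \cite{nmt} has $2^{O(T)}$ bits. If $T=O(\log s)$, depth-first evaluation of that DP finds the actions of a team optimum, hence of a $0$-STE, in polynomial space.
\end{remark}

\section{A Network Whose Equilibria Compute}
\label{sec:net}

Throughout, we use the constants
\begin{align}
\delta=1/200,\qquad\eta=10^{-4}\delta^3.\label{const}
\end{align}
We have not tried to optimize them.

\subsection{Recursions and Their Polynomials}

A {\it recursion} consists of an alphabet $\Sigma$ with distinct symbols $0,1,\star$, a table $\phi:\Sigma^3\to\Sigma$ with $\phi(0,0,0)=0$, an integer $m\ge2$, and lags $d_1,d_2,d_3\in\{1,\ldots,N\}$, where $N=2^{m-1}$. It defines $h(0)=0$, $h(1)=1$, and for $c\ge2$,
\begin{align}
h(c)=\phi\big(h(c\ominus d_1),h(c\ominus d_2),h(c\ominus d_3)\big).\label{rec}
\end{align}
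It is {\it accepting} if at least $3N/4$ of $h(1),\ldots,h(N)$ equal $\star$, and {\it rejecting} if none does. Below, ``polynomial'' size or time refers to $m+|\Sigma|$.

\begin{lemma}(Recursions Capture EXP)\label{lem:exp}\\
For every language in EXP there is a polynomial-time map that sends its members to accepting recursions and all other words to rejecting recursions.
\end{lemma}
\begin{proof} See Appendix~\ref{app:exp}.\end{proof}

We quote the following form of the low-degree test.

\begin{theorem}(Friedl and Sudan \cite[Theorem 13]{fs})\label{thm:ldt}\\
There is an absolute constant $c_0$ with the following property. Let $\F$ be a finite field with $|\F|\ge c_0m$, and let $f:\F^m\to\F$. Suppose univariate polynomials $g_{a,b}$ of degree at most $m$ satisfy
\[
\Pb\{g_{a,b}(\tau)\ne f(a+\tau b)\}\le\epsilon_1\le1/10
\]
for independent uniform $a,b\in\F^m$ and $\tau\in\F$. Then $f$ differs from some polynomial of total degree at most $m$ on at most a fraction $2\epsilon_1$ of $\F^m$.
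\end{theorem}

Let $\F$ have $q$ elements, where $q$ is the least power of two with
\begin{align}
q\ge\max\{c_0m,\;12m^2|\Sigma|/\eta^2\}.\label{q}
\end{align}
Embed $\Sigma$ in $\F$, preserving $0$ and $1$. Extend $\phi$ by interpolation to a polynomial of degree less than $|\Sigma|$ in each variable. Identify $c\in\{0,\ldots,2^m-1\}$ with its vector of bits. Let $\chi_c$ be the multilinear polynomial equal to $1$ at $c$ and to $0$ elsewhere on $\{0,1\}^m$. The first $j$ steps of the recursion are encoded by
\begin{align}
P_j=\sum_{c=1}^jh(c)\chi_c,\qquad0\le j\le N.
\end{align}
Thus $P_0=0$ and $P_{j+1}=P_j+h(j+1)\chi_{j+1}$. For a polynomial $P$ on $\F^m$, put
\begin{align*}
{\cal A}_jP={}&\one_{\{j\ge1\}}\chi_1\\
&+\sum_{c=1}^j\phi\big(P(c\ominus d_1),P(c\ominus d_2),P(c\ominus d_3)\big)\chi_c.
\end{align*}
Then
\begin{align}
P={\cal A}_jP\quad\Longleftrightarrow\quad P=P_j.\label{fix}
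\end{align}
Indeed, a fixed point is multilinear and vanishes at $c=0$ and at $c>j$. It equals $h(c)$ for $1\le c\le j$ by induction on $c$. The converse follows from (\ref{rec}).

To test (\ref{fix}) at a point $a^0\in\F^m$, define
\begin{align*}
\Omega_j(a^0,\ldots,a^3)&=\sum_{c=1}^j\chi_c(a^0)\prod_{\nu=1}^3\chi_{c\ominus d_\nu}(a^\nu),\\
G_P(a^1,a^2,a^3)&=\Omega_j(a^0,\ldots,a^3)\\
&\quad\times\phi\big(P(a^1),P(a^2),P(a^3)\big).
\end{align*}
These definitions give
\begin{align}
({\cal A}_jP)(a^0)=\one_{\{j\ge1\}}\chi_1(a^0)+\sum_{\tau\in\{0,1\}^{3m}}G_P(\tau).\label{sum}
\end{align}
If $P$ has total degree at most $m$, then $G_P$ has degree at most $m|\Sigma|$ in each variable.

\subsection{The Dialogue}

The {\it dialogue at level} $j\in\{0,\ldots,N-1\}$ is an exchange with agent~1. Everything the agent receives is fresh and uniform, and is called a {\it challenge}. Field elements are sent as $\log_2q$ bits, and polynomials as coefficient lists of fixed length.

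{\bf D1} (next symbol). The agent sends $v,v^4,v^5,v^6\in\F$. Put $a^{3+\nu}=(j+1)\ominus d_\nu$ for $\nu=1,2,3$. The test is
\[
v=\one_{\{j=0\}}+\phi(v^4,v^5,v^6).
\]

{\bf D2} (sum-check). It receives $a^0\in\F^m$ and sends $v^0$. For $r=1,\ldots,3m$, it sends a univariate $G_r$ of degree at most $m|\Sigma|$ and then receives $\tau_r\in\F$. Put $(a^1,a^2,a^3)=(\tau_1,\ldots,\tau_{3m})$. It sends $v^1,v^2,v^3$. The tests are
\begin{align*}
G_1(0)+G_1(1)&=v^0-\one_{\{j\ge1\}}\chi_1(a^0),\\
G_r(0)+G_r(1)&=G_{r-1}(\tau_{r-1}),\quad r\ge2,\\
G_{3m}(\tau_{3m})&=\Omega_j(a^0,\ldots,a^3)\,\phi(v^1,v^2,v^3).
\end{align*}

{\bf D3} (reduction to one point). For $r=1,\ldots,m$, it sends univariate $H_r^0,\ldots,H_r^6$ of degree at most $m$ and then receives $a_r\in\F$. The tests, for $\nu=0,\ldots,6$, are
\[
H_1^\nu(a_1^\nu)=v^\nu,\qquad H_r^\nu(a_r^\nu)=H_{r-1}^\nu(a_{r-1}),\quad r\ge2.
\]

{\bf D4} (line). It receives $b_1,\ldots,b_{m-1}\in\F$. With $a=(a_1,\ldots,a_m)$ and $b=(b_1,\ldots,b_{m-1},1)$, put
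\[
z(\zeta)=a+(\zeta-a_m)b,\qquad\zeta\in\F.
\]
The last coordinate of $z(\zeta)$ is $\zeta$. The agent sends univariate $g^0,g^1$ of degree at most $m$. The tests are $g^0(a_m)=H_m^\nu(a_m)$ for all $\nu$, and $g^1=g^0+v\cdot(\chi_{j+1}\circ z)$.

{\bf D5} (slots). There is one time slot for each $\zeta\in\F$, in a fixed order. In slot $\zeta$ the agent sends the first $m-1$ coordinates of $z(\zeta)$, and then $g^0(\zeta)$ and $g^1(\zeta)$ with their bits interleaved. The test is that these are the stated values.

The dialogue is {\it valid} if all tests hold. It is {\it correct} if it is valid, $v=h(j+1)$, and $g^0=P_j\circ z$. A correct dialogue also has $g^1=P_{j+1}\circ z$.

\begin{lemma}(Properties of the Dialogue)\label{lem:dia}\\
(1) The dialogue has polynomial length, and validity is decidable in polynomial time.\\
(2) There is a behavior, called honest, that always produces a correct dialogue.\\
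(3) Fix $j$, any behavior of the agent, and a polynomial $P$ of total degree at most $m$. Let $\zeta$ be uniform and independent of the dialogue. Outside an event of probability at most $\eta$, if the dialogue is valid and $g^0(\zeta)=P(z(\zeta))$, then $P=P_j$ and the dialogue is correct.
\end{lemma}
\begin{proof} See Appendix~\ref{app:dia}.\end{proof}

A network with polynomially many states cannot store the dialogue. It checks validity by fingerprints, following \cite{lipton,condon}. Take a Boolean circuit of polynomial size that decides validity. Let $B$ be the total number of bits in the level, in D1--D5, and in the list of its gate values. The gate equations and the condition that the output is $1$ form a polynomial number of clauses in these $B$ bits.

{\bf D6} (repetition). The agent sends the gate values, which completes the {\it original string} of $B$ bits. It then repeats this string once for each clause. The honest agent does so faithfully.

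The {\it auditor} is a deterministic time-varying automaton that reads at most one bit per stage. Let $\F'$ be a field whose order is the least power of two that is at least $B/\eta$. The auditor first reads a uniform $\sigma\in\F'$, hidden from agent~1. It then reads the original string and the repetitions, and computes the fingerprint $\sum_{r=1}^Bw_r\sigma^{B-r}$ of each such string $w$ by Horner's rule. It accepts if every repetition has the fingerprint of the original and satisfies its own clause.

The auditor stores three elements of $\F'$ and two bits. Its number $R$ of states is therefore polynomial. It always accepts the honest behavior. If the dialogue is invalid, the original string violates some clause. Acceptance then requires the repetition for the first such clause to differ from the original and yet have the same fingerprint. Given all the messages, this has probability at most
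\begin{align}
B/|\F'|\le\eta.\label{audit}
\end{align}

\subsection{The Network $\Net$}

The network has two agents, binary observations and actions, and no sharing. It uses the following independent random variables, besides the challenges and $\sigma$:
\begin{itemize}
\item a mode, uniform on \{query, audit, decoy\};
\item a level $L$, uniform on $\{0,\ldots,N-1\}$;
\item a bit $\beta$ with $\Pb\{\beta=1\}=\delta$;
\item a slot $\zeta$, uniform on $\F$.
\end{itemize}
It follows the fixed schedule below, one bit per stage, with idle stages where needed. Observations not mentioned are $0$, and actions not mentioned have no effect.

{\it 1)} At time $1$, agent~1 chooses $\theta=U_1^1\in\{0,1\}$. Agent~2 observes whether the mode is query.

{\it 2)} The bits of $\sigma$ are fed to the auditor. Then $L$ is shown to agent~1, least significant bit first. In query mode, $L+\beta$ is shown to agent~2 at the same time.

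{\it 3)} At the next time, $t_0$, agent~1 chooses to {\it stop} or to {\it play}.

{\it 4)} Steps D1--D6 are run at level $L$. In query mode, agent~2 is shown a $1$ at the start of slot $\zeta$, followed by the $m-1$ coordinates that agent~1 sends in that slot. Together with the time, these specify a point of $\F^m$ with last coordinate $\zeta$. Agent~2 answers with an element of $\F$, bit by bit, while agent~1 sends the two values of the slot. If $L+\beta=0$, the answer is replaced by $0$. There is a {\it match} if the answer equals the value sent for $g^\beta(\zeta)$. In decoy mode the auditor is fed a fresh fair bit at every stage in place of its usual input.

{\it 5)} The only cost is at the last stage, $n_0$. Put $\varrho(0,v)=1/2$ and $\varrho(1,v)=\one_{\{v\ne\star\}}$. In query mode the cost is
\[
\begin{cases}4\delta&\mbox{after stop},\\ \delta\varrho(\theta,v)&\mbox{after play and a match},\\ 1&\mbox{after play and no match}.\end{cases}
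\]
In audit mode it is $1$ if agent~1 played and the auditor rejects, and $0$ otherwise. In decoy mode it is $0$. That mode is needed only in Section~\ref{sec:small}.

The state consists of the auditor's state and a {\it core}. The core holds the mode, $\beta$, $\theta$, the decision to play, the carry of the addition, and the bits being shown or compared. It also has flags for $L+\beta=0$, for $v=\star$, for a mismatch, and for whether slot $\zeta$ is future, present or past.

Neither $L$ nor the challenges are stored, since their bits are drawn when shown. Nor is $\zeta$ stored: if no slot has yet been chosen, the $r$th is chosen with probability $1/(q-r+1)$. Hence the number of core states is an absolute constant, and $\Net$ can be written down in polynomial time.

Agent~1 observes only $L$ and the challenges. Its behavior is therefore independent of the mode, $\beta$, $\zeta$, $\sigma$, and the seed of agent~2.

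\subsection{The Equilibria of $\Net$}

In this subsection a strategy may be any function of the agent's seed and information.

\begin{definition}(Stable Pairs)\label{def:stable}\\
A pair of strategies in $\Net$ is stable if none of the following changes lowers the indicated expected cost by more than $\eta$.\\
(S0) A change by agent~1, without conditioning.\\
(S1) A change by agent~1 from $t_0$ on, given a value of $(\theta,L)$ of positive probability.\\
(S2) A change by agent~2 from $t_0$ on, given query mode and a value of $L+\beta$.
\end{definition}

By Lemma~\ref{lem:dev}, every $\eta$-STE is stable.

Let $f_j(z)$ be the answer of agent~2 when it is shown level $j$ and point $z$ in query mode, with $f_0=0$. This is a function of its seed. The point $Z=z(\zeta)$ is uniform on $\F^m$. Define the {\it error at level} $j$ by
\[
e_j=\Pb\{f_j(Z)\ne P_j(Z)\},\qquad0\le j\le N.
\]
Define the {\it ideal cost} $C$ to be $4\delta$ after stop. After play, let $C=\delta\varrho(\theta,v)$ if the dialogue is valid and $f_{L+\beta}(Z)=g^\beta(\zeta)$, and let $C=1$ otherwise.

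The cost in query mode equals $C$, unless agent~1 plays an invalid dialogue. In that case $C=1$, and the expected cost in audit mode is at least $1-\eta$ by (\ref{audit}). Hence
\begin{align}
3\,\E\{\ell_{1,n_0}|\theta,L\}\ge\E\{C|\theta,L\}-\eta.\label{ideal}
\end{align}

Call a continuation from $t_0$ {\it plain} if agent~1 is honest whenever it plays. For a plain continuation the left side of (\ref{ideal}) equals the expected ideal cost. We denote its ideal cost by $\tilde C$, and evaluate $C$ and $\tilde C$ on the same random variables. By (S1) and (\ref{ideal}), a stable pair satisfies
\begin{align}
\E\{C-\tilde C|\theta,L\}\le4\eta\label{s1}
\end{align}
for every plain continuation.

The next two lemmas hold for arbitrary strategies. In both we condition on a value of $\theta$ and on $L=j$. This conditioning, and conditioning on play, involve only $L$ and the seed of agent~1.

\begin{lemma}(A Level with Large Error Fails)\label{lem:rigid}\\
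If agent~1 plays with positive probability and $\Pb\{C=1\,|\,\mbox{play},\,\beta=0\}\le6\delta$, then $e_j\le32\delta$.
\end{lemma}
\begin{proof}
Condition also on play and $\beta=0$. Let $\bar f(z)$ be a most likely value of $f_j(z)$. The seed of agent~2 is independent of $(Z,g^0(\zeta))$, so
\[
\Pb\{f_j(Z)\ne\bar f(Z)\}\le\Pb\{f_j(Z)\ne g^0(\zeta)\}\le6\delta.
\]
Hence $\Pb\{\bar f(Z)\ne g^0(\zeta)\}\le12\delta$. Since $\zeta$ is independent of the line and of $g^0$, the best fit to $\bar f$ of degree at most $m$ on each line does at least as well.

A uniform pair $(a,b)$ has $b_m=0$ with probability $1/q\le\delta$. Otherwise it describes, up to an affine change of parameter, a line with the law of D4. Theorem~\ref{thm:ldt} thus applies to $\bar f$ with $\epsilon_1=13\delta$. It gives a polynomial $P$ of total degree at most $m$ such that
\[
\Pb\{f_j(Z)\ne P(Z)\}\le6\delta+26\delta=32\delta.
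\]
With probability at least $1-38\delta>\eta$, the dialogue is valid and $g^0(\zeta)=P(Z)$. Lemma~\ref{lem:dia}.(3) forces $P=P_j$.
\end{proof}

Let ${\cal W}$ be the event that agent~1 plays and the dialogue is not correct. The next lemma shows that ${\cal W}$ is costly whatever agent~2 does. It is the step that handles randomized equilibria.

\begin{lemma}(Incorrect Play Does Not Pay)\label{lem:lie}\\
Let $w$ be the conditional probability of ${\cal W}$. Some plain continuation satisfies $\E\{C-\tilde C\}\ge\delta w-3\eta$.
\end{lemma}
\begin{proof}
Suppose first that $e_j>32\delta$. By Lemma~\ref{lem:rigid}, the expected ideal cost given play is at least $6\delta(1-\delta)\ge5\delta$. Always stopping therefore saves at least $\delta\,\Pb\{\mbox{play}\}\ge\delta w$.

Now let $e_j\le32\delta$. Keep the decision to stop or play, and be honest after play. Then $C=\tilde C$ outside ${\cal W}$. Put
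\begin{align*}
{\cal M}&=\{\beta=1\}\cup\{f_j(Z)\ne P_j(Z)\},\\
{\cal H}&=\{\mbox{the dialogue is valid and }g^0(\zeta)=P_j(Z)\}.
\end{align*}
On ${\cal W}$ we have $\tilde C\le\delta+\one_{\cal M}$ and $C\ge1-\one_{\cal M}-\one_{\cal H}$. By Lemma~\ref{lem:dia}.(3), $\Pb({\cal W}\cap{\cal H})\le\eta$.

Let $\bar e$ be the conditional probability of $f_j(Z)\ne P_j(Z)$ given $(a,b)$. It is an average of $q$ terms in $[0,1]$, one for each point of the line, and its mean is $e_j$. Points of the line with distinct fixed parameters are independent. So $\bar e$ has variance at most $1/q$, and $\E|\bar e-e_j|\le\eta$ by (\ref{q}).

The event ${\cal W}$ is determined by the seed and the observations of agent~1. Therefore
\[
\Pb({\cal W}\cap{\cal M})\le\delta w+\E\{\one_{\cal W}\bar e\}\le33\delta w+\eta.
\]
It follows that $\E\{C-\tilde C\}\ge(1-67\delta)w-3\eta\ge\delta w-3\eta$.
\end{proof}

\begin{theorem}(Stable Pairs Compute the Recursion)\label{thm:comp}\\
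Every stable pair in $\Net$ has the following properties.\\
(1) $e_j\le\delta/500$ for $0\le j\le N$. For each $j<N$, given $L=j$, agent~1 sends $v=h(j+1)$ with probability at least $0.99$.\\
(2) If the recursion is accepting, then $\Pb\{\theta=1\}\ge0.99$ and $J\le\delta/10$. If it is rejecting, then $\Pb\{\theta=0\}\ge0.99$ and $J\ge3\delta/20$.
\end{theorem}
\begin{proof}
(1) By Lemma~\ref{lem:lie} and (\ref{s1}), at every level,
\begin{align}
\Pb\{{\cal W}|\theta,L\}\le\bar w,\qquad\mbox{where }\bar w=7\eta/\delta.\label{w}
\end{align}
We have $e_0=0$. Suppose $e_j\le\delta/500$ for some $j<N$.

{\it Agent~1 plays at level $j$.} Given $\theta$ and $L=j$, let $p$ be the probability of play. Compare with always playing honestly. Given stop, the original cost is $4\delta$, while the new expected cost is at most $\delta+\Pb\{\beta=1\}+e_j\le3\delta$. After correct play nothing changes, and on ${\cal W}$ the cost rises by at most $1$. So (\ref{s1}) gives $\delta(1-p)-\bar w\le4\eta$, and hence $1-p\le8\eta/\delta^2$. By (\ref{const}) and (\ref{w}), agent~1 plays correctly with probability at least $0.99$.

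{\it Agent~2 is accurate at level $j+1$.} Condition on query mode and $L+\beta=j+1$. The conditional probability of $\beta=1$ is $\delta$, or $1$ if $j+1=N$. Let agent~2 switch to answering $P_{j+1}(z)$ at every point $z$.

After stop, nothing changes. On ${\cal W}$, the cost rises by at most $1$. After correct play, the value to be matched is $g^\beta(\zeta)=P_{j+1}(Z)$. The switch then saves at least $1-\delta$ if $f_{j+1}(Z)\ne P_{j+1}(Z)$, and changes nothing otherwise. The event
\[
\{\beta=1,\ \mbox{play},\ f_{j+1}(Z)\ne P_{j+1}(Z)\}
\]
has conditional probability at least $0.99\,\delta e_{j+1}$, because the decision to play precedes all challenges. By (S2) and (\ref{w}),
\[
(1-\delta)(0.99\,\delta e_{j+1}-\bar w)-\bar w\le\eta.
\]
Thus $e_{j+1}\le16\eta/\delta^2\le\delta/500$, which completes the induction.

(2) Put $\bar\varrho(\theta)=N^{-1}\sum_{c=1}^N\varrho(\theta,h(c))$. Then $\bar\varrho(0)=1/2$. In the accepting case $\bar\varrho(1)\le1/4$, and in the rejecting case $\bar\varrho(1)=1$. Let $\theta^*$ be the minimizer.

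Outside ${\cal W}$ we have $C\ge\delta\varrho(\theta,h(L+1))$, and $\theta$ is independent of $L$. So $\E\{C\}\ge\delta\E\{\bar\varrho(\theta)\}-\delta\bar w$. By part (1), choosing $\theta^*$ and always playing honestly has expected ideal cost at most $\delta\bar\varrho(\theta^*)+\delta/500$. Now (\ref{ideal}) and (S0) give
\begin{align}
\delta\E\{\bar\varrho(\theta)\}-8\eta\le3J\le\delta\bar\varrho(\theta^*)+\frac{\delta}{500}+3\eta.\label{pay}
\end{align}
The two values of $\bar\varrho$ differ by at least $1/4$. Hence
\[
\Pb\{\theta\ne\theta^*\}\le4(1/500+11\eta/\delta)\le0.01.
\]
The bounds on $J$ also follow from (\ref{pay}).
\end{proof}

\begin{remark}(These Equilibria Are Nearly Team Optimal)\\
Suppose the recursion is accepting or rejecting. A plain continuation has $\tilde C\ge\delta\varrho(\theta,h(L+1))$. By Lemma~\ref{lem:lie} and (\ref{ideal}), every pair of strategies therefore has $3J\ge\delta\bar\varrho(\theta^*)-4\eta$. By (\ref{pay}), every stable pair is within $\delta/1000$ of the team optimum. The difficulty of $\Net$ thus does not come from a choice between good and poor equilibria.
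\end{remark}

\section{Networks with a Fixed Number of States}
\label{sec:small}

\subsection{Removing the Auditor from the State}

Only the auditor makes the state space of $\Net$ grow. We now let agent~2 keep the auditor's state, and check its reports against one hidden coin.

Number the auditor's states $0,\ldots,R-1$. Write its dynamics as $\rho_1=0$ and $\rho_{t+1}=\psi_t(\rho_t,\iota_t)$. Here $\iota_t$ is the bit fed to it at stage $t$, or $0$ if there is none. Its verdict is a function of $\rho_{n_0}$. Put
\[
\mu=\frac1{4R^2},\qquad\epsilon'=\frac{\eta\mu^2}{3n_0},\qquad\kappa_0=\frac{n_0-1}{12}.
\]

The network $\Net'$ runs the core of $\Net$, again without sharing. After each stage $t$ it inserts a {\it block} of $R$ stages, numbered $0,\ldots,R-1$. In query mode nothing happens in the blocks. In the other two modes, block $t$ works as follows.

(a) At its first stage, agent~2 is shown $\iota_t$.

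(b) The {\it report} $\hat\rho_t$ is the number of the first stage at which agent~2 uses action $1$, or $R-1$ if there is none.

(c) The state holds a hidden bit $O_t$, with $O_1=0$. At the stage of the report, the network charges $\frac12(\hat\rho_t/R-O_t)^2$.

(d) If $t<n_0$, put $\rho_{t+1}=\psi_t(\hat\rho_t,\iota_t)$. At that same stage the network also charges $\frac12(\rho_{t+1}/R-\frac12)^2$, and replaces $O_t$ by a fresh bit $O_{t+1}$ of mean $\rho_{t+1}/R$. If $t=n_0$, it stores the verdict given by $\hat\rho_{n_0}$.

A final stage charges $\mu$ times the terminal cost of $\Net$, computed with the stored verdict.

Neither $\hat\rho_t$ nor $\rho_{t+1}$ is stored. When they are used, they are determined by the time and by $\iota_t$, so they can be written into the time-varying tables. The state is the core together with a bounded number of bits, and all stage costs lie in $[0,1]$.

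A pair of strategies in $\Net'$ {\it induces} a pair in $\Net$. Agent~1, and agent~2 in query mode, simulate the blocks privately, since they observe nothing there. In the other modes the actions of agent~2 have no effect in $\Net$.

\begin{lemma}(State Reduction)\label{lem:small}\\
Every $\epsilon'$-STE of $\Net'$ induces a stable pair in $\Net$. Their payoffs $J'$ and $J$ satisfy $|J'-\kappa_0-\mu J|\le\eta\mu/3$.
\end{lemma}
\begin{proof}
The bits $O_t$ affect only the costs, so we may average over them. If a bit $O$ has mean $p$, then
\[
\E\{(\hat p-O)^2\}+(p-\tfrac12)^2=(\hat p-p)^2+\tfrac14.
\]
Outside query mode, the total charge in the blocks can therefore be replaced by
\begin{align}
\frac{n_0-1}{8}+2\mu\sum_{t=1}^{n_0}(\hat\rho_t-\rho_t)^2.\label{score}
\end{align}
A {\it misreport}, $\hat\rho_t\ne\rho_t$, costs between $2\mu$ and $1/2$. Agent~2 can always avoid it, since it knows $\hat\rho_{t-1}$ and $\iota_{t-1}$.

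Consider a history of agent~2 of positive probability, outside query mode, at the first stage of block $t$. Compare its strategy with reporting truthfully from then on. If no misreport occurs, the costs coincide. Otherwise truthful reporting saves at least $2\mu$ in (\ref{score}), and loses at most $\mu$ at the final stage. By (\ref{ste}), the probability of a misreport in block $t$, given this history, is at most $\epsilon'/\mu$.

In decoy mode every sequence $\iota_{1,t}$ has positive probability. The bound therefore holds at {\it every} such history that is consistent with agent~2's own strategy. Whether it misreports in block $t$ depends only on that history and on its fresh randomization. So the bound persists when agent~1 changes its strategy, and when we condition on $(\theta,L)$.

The expected number of misreports is thus at most $n_0\epsilon'/\mu$. Without misreports the verdict is that of $\Net$. The constant in (\ref{score}) is paid with probability $2/3$, and $1/2+\mu\le1$. Hence, for every strategy of agent~1, with or without conditioning on $(\theta,L)$,
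\begin{align}
\big|\E\{\mbox{cost in }\Net'\}-\kappa_0-\mu\,\E\{\mbox{cost in }\Net\}\big|\le n_0\epsilon'/\mu.\label{cmp}
\end{align}
This proves the claim on payoffs.

Each change in (S0) or (S1) can be made in $\Net'$, where it gains at most $\epsilon'$ by Lemma~\ref{lem:dev}. By (\ref{cmp}), it gains at most $(\epsilon'+2n_0\epsilon'/\mu)/\mu\le\eta$ in $\Net$. In query mode the cost in $\Net'$ is exactly $\mu$ times that in $\Net$. So a change in (S2) gains at most $\epsilon'/\mu\le\eta$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\label{sec:final}

It remains to scale the tolerance with the horizon.

\begin{lemma}(Extending the Horizon)\label{lem:ext}\\
Consider a network without sharing, with horizon $n_1$, and let $n\ge2n_1$. Put $\lambda=n-n_1$ if its only cost is terminal, and $\lambda=(n-n_1)/n_1$ otherwise. There is a network with horizon $n$, delay $T=n_1$, the same observations and actions, and twice as many states, with the following property. Each of its $\epsilon$-STEs restricts to an $(\epsilon/\lambda)$-STE of the original network, and has $\lambda$ times the payoff of that restriction.
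\end{lemma}
\begin{proof}
Run the original network free of charge, with one more hidden bit. At each stage $t\le n_1$, with probability $1/t$, overwrite this bit by a fresh bit of mean $\ell(t,X_t,U_t^{(K)})$. Its final conditional mean is $\ell_{1,n_1}/n_1$. If the only cost is terminal, overwrite it instead with probability one at $t=n_1$. Charge the final bit at each of the remaining $n-n_1$ stages.

Nothing is shared up to time $n_1$, and later actions have no effect. The payoff, and the differences $J_{t,n}-{\cal V}_t$ for $t\le n_1$, are multiplied by $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.(2), (3)]
Fix a language in EXP and a word. Form the recursion of Lemma~\ref{lem:exp} and the networks $\Net$, $\Net'$.

For (2), put $\epsilon_0=\eta/2$. Apply Lemma~\ref{lem:ext} to $\Net$, with a polynomially large $n\ge(2n_0)^{1/\alpha}$. Then $T\le n^\alpha$ and $\epsilon_0n\le\eta\lambda$. Every $\epsilon_0n$-STE therefore restricts to a stable pair. By Theorem~\ref{thm:comp}.(2), its first action decides membership. Its payoff is at distance at least $\lambda\delta/40>\epsilon_0n$ from $\kappa=\lambda\delta/8$, and is below $\kappa$ exactly for members.

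For (3), let $n_1$ be the horizon of $\Net'$. Apply Lemma~\ref{lem:ext} to $\Net'$, with a polynomially large $n\ge(2n_1/\epsilon')^{1/\alpha}$. The number of states is at most an absolute constant $D_0$. Also $T\le n^\alpha$ and
\[
n^{1-\alpha}\le\epsilon'n/(2n_1)\le\epsilon'\lambda.
\]
By Lemma~\ref{lem:small}, every $n^{1-\alpha}$-STE induces a stable pair, so its first action decides membership. Its payoff is at distance at least $\lambda\mu(\delta/40-\eta/3)>\epsilon'\lambda$ from $\kappa=\lambda(\kappa_0+\mu\delta/8)$, and is below $\kappa$ exactly for members.

For fixed $\alpha$, both constructions take polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:is}]
(1) By the time hierarchy theorem, some language in EXP is not decidable in time $O(2^r)$ on words of length $r$. Its reduction produces networks of size $s\le r^a$, for a constant $a$ and all large $r$. An algorithm with running time below $2^{s^{1/(2a)}}$ on all but finitely many networks would contradict this choice.

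(2) Necessity follows from hardness. Conversely, the action of the equilibrium in Theorem~\ref{thm:main}.(1) is computable in exponential time from the network, $(t,k)$ and $i_t^k$. If $\mathrm{PSPACE}=\mathrm{EXP}$, it is computable in polynomial space.

(3) If $\mathrm{EXP}\subseteq\mathrm{P/poly}$, the same function has circuits of polynomial size, and we take $M_t^k=I_t^k$.

For the converse, fix a language in EXP and a length $r$. Apply the construction of Appendix~\ref{app:exp} to a machine that writes the membership bits of all words of length $r$ in its first $2^r$ cells and then rejects. The membership bit of a word can be read from $h(j+1)$, for an index $j$ computable in polynomial time from the word.

Build the network of the class for this recursion, as above. Take an $\epsilon$-STE with an implementation of polynomial size. It induces a stable pair in $\Net$. Until it has sent $v$, agent~1 observes only $L$ and zeros. Run its circuits on these observations with $L=j$. By Theorem~\ref{thm:comp}.(1), they produce $h(j+1)$ with probability at least $0.99$, for every $j$. A majority of $O(r)$ independent runs errs with probability below $2^{-r}$. Some choice of the random bits is therefore right for all words of length $r$, and fixing it gives the required circuit.
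\end{proof}

\section{Conclusion}
For finite decentralized POMDPs with the delay part of the input, passing from team optimality to sequential team equilibrium lowers the complexity from NEXP to EXP, and no further. The lower bound survives randomization and an error that is a small constant fraction of the horizon. With time-varying kernels and error $n^{1-\alpha}$, it holds on fixed spaces, where centralized DP takes polynomial time. DP equations over actions therefore do not by themselves yield efficient algorithms. Efficient methods must rely on further structure of the model.

We leave open whether hardness holds with a fixed number of states and tolerance $\epsilon_0n$ together, and how large $\epsilon_0$ can be.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:easy}}
\label{app:easy}
We may assume that $1/\epsilon$ is an integer.

(1) We round the recursion of Smallwood and Sondik \cite{ss}. Let $\Gamma_{n+1}=\{0\}$. For each action $u$ and each $\omega_0,\omega_1\in\Gamma_{t+1}$, form the vector with entries
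\[
\ell(t,x,u)+\sum_{x',y}S_{t+1}(x'|x,u)Q_{t+1}(y|x',u)\omega_y(x'),
\]
where the sum is omitted for $t=n$. Round the entries up to multiples of $\epsilon/n$, and label the vector by $u$. Let $\Gamma_t$ contain one copy of each resulting vector. The entries lie in $[0,n+1]$, so
\[
|\Gamma_t|\le\big(1+n(n+1)/\epsilon\big)^{|{\mathbb X}|}.
\]

For a posterior $\xi$, put $\hat V_t(\xi)=\min_{\omega\in\Gamma_t}\langle\omega,\xi\rangle$. By backward induction, $\hat V_t$ exceeds the optimal value by at most $(n-t+1)\epsilon/n$. Let the agent compute its exact posterior $\xi_t$ and use the label $u$ of a minimizing vector. Since we rounded up,
\[
\hat V_t(\xi_t)\ge\E\{\ell(t,X_t,u)+\hat V_{t+1}(\xi_{t+1})\,|\,\xi_t,u\}.
\]
Its cost-to-go is thus at most $\hat V_t(\xi_t)$, which gives (\ref{ste}).

(2) Start from constant strategies. While some agent can lower $J$ by more than $\epsilon$, substitute a deterministic best response for the first such agent, breaking ties by a fixed rule. There are at most $n/\epsilon$ rounds.

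No strategy is stored. Given a procedure that returns the actions of one round, depth-first evaluation of (\ref{dp}) yields the payoffs and the actions of the next round in polynomial additional space. Here we use unnormalized conditional expectations, which are multiples of $1/D$ in the notation of Theorem~\ref{thm:main}.(1). The calls are nested to depth at most $n/\epsilon+1$.

\subsection{Proof of Lemma~\ref{lem:exp}}
\label{app:exp}
Given a word, build a one-tape machine with the word stored in its control states. It starts at cell $1$ of a blank tape, never visits cell $0$, and decides the word within $2^r$ steps, where $r$ is polynomial in the length of the word. After halting, it remains in place.

Let $\Sigma$ consist of the tape symbols, the pairs (state, tape symbol), and $\star$. The blank is $0$, and the pair (initial state, blank) is $1$. Put $W=2^r+3$. Store cell $p\in\{0,\ldots,W-1\}$ of step $i$ at position $iW+p$. Cells $0$ and $W-1$ always remain blank. This sequence therefore satisfies (\ref{rec}), with lags $W+1,W,W-1$ and with the local rule of the machine as $\phi$.

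Modify $\phi$ to return $\star$ whenever an argument is $\star$ or contains the accepting state. If the machine rejects, the sequence is unchanged and contains no $\star$. If it accepts, a $\star$ occurs at a position at most $W^2$. A $\star$ at $c$ produces one at $c+W$ and one at $c+W+1$. Every integer that is at least $W^2$ is a nonnegative integer combination of $W$ and $W+1$. Hence $h(c)=\star$ for all $c\ge2W^2$. Take the least $m$ with $N\ge8W^2$.

\subsection{Proof of Lemma~\ref{lem:dia}}
\label{app:dia}
(1) Since $q$ is polynomial, only the evaluation of $\Omega_j$ needs an argument. Cut $\{1,\ldots,j\}$ at the three lags into at most four intervals. On each interval, each $c\ominus d_\nu$ is either always $0$ or always $c-d_\nu$.

Read the bits of $c$ starting from the least significant. An automaton with three borrow bits and two comparison bits produces the bits of the numbers $c-d_\nu$, and decides whether $c$ lies in the interval. The summand of $\Omega_j$ is a product of one factor for each bit position. The sum over the interval is therefore obtained by multiplying $m$ matrices of bounded order.

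(2) For $P$ of total degree at most $m$, define the {\it true messages for $P$} by $v^\nu=P(a^\nu)$, $g^0=P\circ z$, and
\begin{align*}
G_r(\cdot)&=\sum_{\tau'\in\{0,1\}^{3m-r}}G_P(\tau_1,\ldots,\tau_{r-1},\cdot\,,\tau'),\\
H_r^\nu(\cdot)&=P(a_1,\ldots,a_{r-1},\cdot\,,a^\nu_{r+1},\ldots,a^\nu_m).
\end{align*}
Each depends only on challenges received before it is sent, and each obeys its degree bound. The honest agent sends the true messages for $P_j$, and chooses $v$, $g^1$ and the slots as the tests prescribe. All tests hold, by (\ref{fix}) and (\ref{sum}). Since $(j+1)\ominus d_\nu\le j$, we get $v=h(j+1)$.

(3) We exclude two kinds of coincidence. The first is that some $G_r$, $H_r^\nu$ or $g^0$ differs from the true message for $P$, but agrees with it at $\tau_r$, $a_r$ or $\zeta$, respectively. Each of these points is uniform and independent of the two polynomials being compared. The total probability is at most
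\[
(3m^2|\Sigma|+7m^2+m)/q.
\]
The second is that $P\ne{\cal A}_jP$, but the two agree at $a^0$. By the Schwartz--Zippel lemma this has probability at most $m/q$. The sum of the two bounds is at most $\eta$, by (\ref{q}).

Suppose that neither coincidence occurs, that the dialogue is valid, and that $g^0(\zeta)=P(z(\zeta))$. Then $g^0$ is true, so $H_m^\nu(a_m)=P(a)$, and hence $H_m^\nu$ is true. Going backward through the tests of D3, every $H_r^\nu$ is true. Thus $v^\nu=P(a^\nu)$ for all $\nu$.

The last test of D2 now shows that $G_{3m}$ has the true value at $\tau_{3m}$, so it is true. Going backward again, $G_1$ is true. The first test of D2 and (\ref{sum}) give $P(a^0)=({\cal A}_jP)(a^0)$. Hence $P={\cal A}_jP$, and $P=P_j$ by (\ref{fix}). Finally, the test of D1 gives $v=h(j+1)$, so the dialogue is correct.

\end{document}
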